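# The least variable kernels for Laplace transform inversion on $\mathbb R_+$: a two-term law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The varying kernel density estimator comes from a positive, scale equivariant inversion formula that uses $N$ values of a Laplace transform, derivatives included. The accuracy of such a formula is measured by the squared coefficient of variation of its kernel, a matrix-exponential density of order at most $N$. We prove that the infimum $v_N$ of this quantity, with complex nodes allowed, satisfies
$$v_N^{-1/2}=N-\frac{3}{\pi^2}\log^2N+O(\log N\log\log N).$$
If all exponents of the kernel have the same real part, the second term is asymptotically at least $3/2$ times as large. Hence, for all sufficiently large $N$, the damped trigonometric kernels used in numerical inversion are not the least variable ones.

*AMS subject classification:* primary 60E10, 44A10; secondary 62G07, 41A20

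*Keywords:* Varying kernel; Mellin convolution; δ-sequence; Matrix-exponential distribution; Coefficient of variation

## 1. Introduction

Let $X$ be a positive random variable with cumulative distribution function (cdf) $F$. Mnatsakanov and Sarkisian (2012) derived their varying kernel density estimator from a formula that approximates $F$ by means of the Laplace transform of $1/X$ and its first $\alpha$ derivatives at one point. The formula is a Mellin convolution with a gamma kernel, so it always returns a cdf. Its error is of order $1/N$, where $N=\alpha+1$ is the number of transform values used.

We ask how accurate a formula with these properties can be when its nodes and weights are free. As Section 2 shows, this amounts to minimizing the squared coefficient of variation $v(K)$ over the matrix-exponential densities $K$ of order at most $N$. Denote the infimum by $v_N$.

Aldous and Shepp (1987) proved that the gamma kernel, with $v(K)=1/N$, is optimal among phase-type densities. Battagliola and Peralta (2026b) solved the problem for real exponents in terms of zeros of Laguerre polynomials. For complex exponents, numerical work pointed to the harmonic kernels, which are products of one decaying exponential and a non-negative trigonometric polynomial; see Horváth et al. (2016, 2020a). These kernels underlie the inversion method of Horváth et al. (2020b). Battagliola and Peralta (2026a,c) constructed harmonic kernels with $v(K)=O(N^{-2}\log^3N)$ and then with $v(K)=O(N^{-2})$.

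In this paper we prove, with no restriction on the exponents, that
$$v_N^{-1/2}=N-\frac{3}{\pi^2}\log^2N+O(\log N\log\log N),\qquad N\to\infty .\tag{1.1}$$
In particular, $v_N>N^{-2}$ for all large $N$. Most of the work concerns the second term, which distinguishes between competing constructions. We show that every kernel whose exponents share one real part satisfies
$$v(K)^{-1/2}\le N-\frac{9}{2\pi^2}\log^2N+O(\log N\log\log N).\tag{1.2}$$
Thus no such kernel, harmonic or not, is optimal when $N$ is large. The logarithmic correction resembles the one found by Landau and Widom (1980) for time and frequency limiting, although their theorem is not used.

Section 2 describes the inversion formulas and collects some tools. The kernels attaining (1.1) are constructed in Section 3, and the matching bound is proved in Section 4. Section 5 establishes (1.2).

## 2. Preliminaries and assumptions

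An exponential polynomial $\sum_jq_j(t)e^{-\lambda_jt}$, with distinct complex exponents $\lambda_j$ and non-zero polynomials $q_j$, has *order* $\sum_j(1+\deg q_j)$. Let $\mathcal K_N$ consist of the probability densities on $\mathbb R_+$ of this form with order at most $N$ and all $\operatorname{Re}\lambda_j>0$. If $Z$ has density $K$, put
$$v(K)=\frac{\mathbf{Var}\,Z}{(\mathbf EZ)^2},\qquad v_N=\inf_{K\in\mathcal K_N}v(K).$$

For $K\in\mathcal K_N$ we can write $\mathbf P(Z>t)=\sum_j\sum_{k\le\deg q_j}c_{jk}t^ke^{-\lambda_jt}$. Let $\mathcal L(s)=\mathbf Ee^{-s/X}$ and take $Z$ independent of $X$. Then
$$F_K(x):=1-\sum_{j,k}c_{jk}(-x)^k\mathcal L^{(k)}(\lambda_jx)=\mathbf P(XZ\le x).\tag{2.1}$$
This formula uses at most $N$ values of $\mathcal L$, a derivative being counted together with all lower ones at its node. Conversely, taking $X\equiv1$ shows that every formula of this type which always returns a cdf on $\mathbb R_+$ arises from some $K\in\mathcal K_N$.

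Applied to an empirical cdf, (2.1) gives the density estimator $n^{-1}\sum_iX_i^{-1}K(x/X_i)$. The gamma kernel with shape $\alpha+1$ and rate $\alpha$ yields the estimator $f^*_\alpha$ of Mnatsakanov and Sarkisian (2012).

From now on we rescale so that $\mathbf EZ=1$. For every $F$ with finite second moment, Taylor's formula gives
$$\sup_{|u''|\le1}\Big|\int u\,dF_K-\int u\,dF\Big|=\tfrac12\,v(K)\,\mathbf EX^2,$$
the supremum being attained at $u(x)=x^2/2$. So $v_N$ determines the best accuracy in this metric for each such $F$.

We shall use the characteristic function
$$\beta(u)=\big\{(1-|u|)\cos\pi u+\pi^{-1}\sin\pi|u|\big\}\,I\{|u|\le1\}$$
of the density $4\pi\cos^2(x/2)/(\pi^2-x^2)^2$, whose variance is $\pi^2$. We have $0\le\beta\le1$. The ratio $\beta(u)/(1-u)^3$ extends from $[0,1)$ to an entire function that is positive on $[0,1]$.

The inequality of Bohman (1960) states that *if the characteristic function of $Y$ vanishes outside $[-1,1]$, then $\mathbf EY^2\ge\pi^2$, with equality only when that function is $\beta$.* Both assertions follow by writing the density as the squared modulus of a function of exponential type $1/2$ and applying Wirtinger's inequality. For this factorization, Bernstein's inequality, and Poisson summation for integrable functions of exponential type, see Boas (1954).

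The use of Poisson summation in the next lemma goes back to Boas and Kac (1945); see also Kolountzakis and Révész (2006).

**Lemma 2.1.** *Let a finite positive measure have a finite second moment and a compactly supported Fourier transform with real part $R$. Then for every $\ell>0$,*
$$2\sum_{j\ge1}(-1)^{j+1}\Big\{R''(j\ell)+\frac{\pi^2}{\ell^2}R(j\ell)\Big\}\ge R''(0)+\frac{\pi^2}{\ell^2}R(0).$$

**Proof.** The measure has a density $p$, and $(x^2-\pi^2/\ell^2)p(x)$ is integrable and of exponential type. It is non-negative at all odd multiples of $\pi/\ell$. Poisson summation over these points gives the inequality. □

We also need an elementary estimate. If $I\subset(b,2b)$ for some $b>0$ and $\Omega$ is measurable, then
$$\big|\{\ell\in I:\ j\ell\in\Omega\text{ for some integer }j\ge2\}\big|\le\int_\Omega\sum_{j\ge2:\,u\in jI}\frac1j\,du\le\frac56|\Omega|.\tag{2.2}$$
Indeed, the inner sum is at most $1/k+\dots+1/(2k-1)$ for some $k\ge2$.

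Below, $L$ is a large parameter and $\Lambda=\log L$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\check u(t)=(2\pi)^{-1}\int u(\omega)e^{-i\omega t}d\omega$.

## 3. Construction of the kernels

Put $\phi(\omega)=\beta(\omega/L)$, $\Phi(\omega)=e^{i\omega}\phi(\omega)$ and $k=\check\phi$. We approximate $\check\Phi(t)=k(t-1)$ by a sum of residues. This produces a small second peak at $t=2$, which has to be made essentially non-negative.

### 3.1. Terms of small order

Set
$$\epsilon=L^{-3}\Lambda^{-6},\qquad D(t)=L^{-3}e^{t/2}+\epsilon\Lambda^2\sum_{1\le2^j\le L}2^je^{-2^jt}.$$
For functions on $\mathbb R_+$, write $f_1\approx f_2$ if $f_1-f_2$ is the sum of two terms: an exponential polynomial of order at most $C\Lambda\log\Lambda$ with all $\operatorname{Re}\lambda_j\ge0$, and a function bounded in modulus by $CD(t)$. This relation is preserved under addition and under taking real parts.

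**Lemma 3.1.** *Let $\mu$ be a complex measure on a segment in $\{\operatorname{Im}z\le0\}$. Then $\int e^{-izt}d\mu(z)\approx0$ in each of the following cases:*

*(i) the length is at most $C\Lambda$ and $\|\mu\|\le L^{-3}\Lambda^C$;*

*(ii) $\|\mu\|\le L^C$, and the segment either has length at most $C$ or is vertical with length at most $C\Lambda$.*

**Proof.** For $\operatorname{Im}z_0\le0$ put $\varrho=\frac12-\operatorname{Im}z_0$. On the disc $|z-z_0|\le\varrho/2$, the first $n$ terms of the Taylor series of $e^{-izt}$ at $z_0$ leave an error of at most
$$e^{t\operatorname{Im}z_0}\sum_{j\ge n}\frac{(\varrho t/2)^j}{j!}\le2^{-n}e^{t/2}.$$
In case (i), use $O(\Lambda)$ such discs and $n=O(\log\Lambda)$. In case (ii), use $O(\log\Lambda)$ discs and $n=O(\Lambda)$. □

### 3.2. The residue formula

Let $L'=L-1$ and $w(x)=2\log\{(1-x^2/L^2)^3/\epsilon\}$ on $[-L',L']$. Then $0<w(x)\le6\log(L-x)+C\log\Lambda$. In the lower half-plane define
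$$h_0(z)=\epsilon\exp\Big\{\frac i\pi\int_{-L'}^{L'}\frac{w(x)}{x-z}dx\Big\},\qquad m_1(z)=\sum_b\frac{b^2}{b^2+z^2},$$
$$m=1+\Lambda^4m_1,\qquad h=h_0/m.$$
Here $b$ runs over the powers of two between $\Lambda^2$ and $b^*=L/\Lambda^3$.

We have $|h_0|\le1/\epsilon$, $h_0(0)=1/\epsilon$ and $h(-\bar z)=\overline{h(z)}$. On $(-L',L')$ the function $h_0$ continues analytically and has modulus $(1-x^2/L^2)^6/\epsilon\asymp\phi^2/\epsilon$. For real $|x|>L'$ its modulus is $\epsilon$.

Consider the rectangle $0\le\operatorname{Re}z\le L-\Lambda$, $-20\Lambda\le\operatorname{Im}z\le0$, and write $d=|L-z|$. Continue $\phi$ analytically from $(0,L)$ to this rectangle. There
$$|\phi|\asymp\frac{d^3}{L^3},\quad\Big|\frac{\phi'}{\phi}\Big|\le\frac Cd,\quad\Big|\frac{h_0'}{h_0}\Big|\le\frac{C\log d}d,\quad1\le|m|\le C\Lambda^5,\quad\Big|\frac{m'}m\Big|\le\frac C{\Lambda^2}.\tag{3.1}$$
The first two bounds follow from the properties of $\beta$. The last two follow from $b^2+z^2=\{b^2+(\operatorname{Re}z)^2\}\{1+O(1/\Lambda)\}$. For the third, differentiate $\log h_0$ and integrate by parts. Then use $w(\pm L')=O(\log\Lambda)$, $w'(x)=6/(L+x)-6/(L-x)$ and
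$$\int_{-L'}^{L'}\frac{dx}{(L-x)(x-z)}=\frac1{L-z}\log\frac{(2L-1)(z-L')}{z+L'}.$$
The corresponding integral with $L+x$ is $O(\Lambda/L)$.

Write $\Phi/h=e^{i\zeta}$ on the rectangle, with $\operatorname{Re}\zeta(0)=0$. By (3.1), $\zeta'=1+O(\log\Lambda/\Lambda)$. Hence we can choose $x_0\in[0,7]$ and $x_1\in[L-\Lambda-7,L-\Lambda]$ at which $\Phi/h$ is negative. On $I=[-x_1,x_1]$ we use the identity
$$Q:=\frac{h^2}{h-\Phi}=h+\Phi+\frac{\Phi^2}h+\frac{\Phi^3}{h(h-\Phi)}.\tag{3.2}$$
Note that $|\Phi/h|\le C\epsilon\Lambda^5/\phi=o(1)$ on $I$. Put $\mathcal I[u](t)=(2\pi)^{-1}\int_Iu(\omega)e^{-i\omega t}d\omega$.

**Lemma 3.2.** *There is a real exponential polynomial $f_0\approx\mathcal I[Q]$ with all $\operatorname{Re}\lambda_j>0$ and order at most $L/\pi+3\Lambda^2/\pi^2+C\Lambda\log\Lambda$.*

**Proof.** By symmetry, $\mathcal I[Q]$ is twice the real part of the contribution of $[0,x_1]$. Lemma 3.1(ii) disposes of $[0,x_0]$. Apply the residue theorem to the part of the rectangle with $x_0\le\operatorname{Re}z\le x_1$.

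On the left side, $\zeta'=1+O(\Lambda^{-2})$, so $\operatorname{Re}(\Phi/h)<0$. Thus $|Q|\le|h|\le L^4$, and Lemma 3.1(ii) applies.

On the right side, $\operatorname{Re}(\Phi/h)<0$ down to depth $\sqrt\Lambda$. At a greater depth $y$ we have $|\Phi/h|\ge c\Lambda^{-9}e^{y/2}\ge2$. Thus $|Q|\le|h|$ on the whole side. By (3.1), $|h|\le L^{-3}\Lambda^C$ there, and Lemma 3.1(i) applies.

On the bottom, $|\Phi|\ge cL^{17}$ and $|h|\le L^4$, so the integral is $O(L^{-8})$.

It remains to count the poles, which are the points where $\zeta\in2\pi\mathbb Z$. Since $\operatorname{Re}\zeta'>0$ on a convex set, $\zeta$ is injective. The poles are therefore simple, and there are at most $\operatorname{Re}\zeta(x_1)/(2\pi)+C\Lambda$ of them. Finally,
$$\operatorname{Re}\zeta(x_1)=x_1+\frac1\pi\,\mathrm{p.v.}\!\int_{-L'}^{L'}\frac{w(x)}{x_1-x}dx\le L+\frac3\pi\Lambda^2+C\Lambda\log\Lambda .$$
Here the symmetric interval $[2x_1-L',L']$ contributes $O(1)$ to the integral. The rest contributes at most $\int_{\Lambda-1}^{2L}(6\log s+C\log\Lambda)\,ds/s$. Take for $f_0$ twice the real part of the residue term. □

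**Lemma 3.3.** *We have $\mathcal I[Q]\approx k(t-1)+\mathcal E(t-2)$, where $\mathcal E$ is real and*
$$\mathcal E(x)\ge-CL^{-3},\qquad|\mathcal E(x)|\le C\epsilon\Lambda^4\min(b^*,1/|x|).$$

**Proof.** We treat the four terms of (3.2). The last one contributes at most $C\epsilon^2\Lambda^{10}\int_Id\omega/\phi\le CL^{-3}$. Lemma 3.1(i), applied on $x_1\le|\omega|\le L$, gives $\mathcal I[\Phi]\approx k(t-1)$. It also allows us to replace $I$ by $[-L,L]$ in $\mathcal I[h]$.

Close $[-L,L]$ by the real segments $L\le|\omega|\le L\Lambda$ and the lower semicircle of radius $L\Lambda$. The poles of $h$ give an exponential polynomial of order $O(\Lambda)$. On the semicircle $|h|\le C\epsilon$. On each segment $|h_0|=\epsilon$, the argument of $h_0$ is monotone and $O(\Lambda^2)$, and $1/m\in(0,1]$ is monotone. So $h$ has total variation $O(\epsilon\Lambda^2)$ there. By Jordan's inequality and integration by parts, the semicircle and the segments contribute at most
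$$C\epsilon\Lambda^2\min(L,1/t)\le CD(t).$$
Hence $\mathcal I[h]\approx0$.

Let $u=\phi^2/(\epsilon h_0)$ on $I$ and $u=0$ elsewhere. Then $\mathcal I[\Phi^2/h](t)=\mathcal E(t-2)$, where $\mathcal E$ is the inverse transform of
$$\epsilon um=\epsilon\{\Lambda^4m_1+\Lambda^4(u-1)m_1+u\}.$$
Put $q(x)=\min(b^*,1/|x|)$. The function $\check m_1(x)=\frac12\sum_bbe^{-b|x|}$ is at most $Cq(x)$ everywhere, and at least $cq(x)$ for $|x|\le\Lambda^{-2}$.

We have $u(0)=1$. By (3.1), $u$ is bounded, has total variation $O(\Lambda^2)$, and satisfies $|u'|\le C\Lambda/L$ on $[-L/2,L/2]$. In particular,
$$|\check u|\le C\min(L,\Lambda^2/|x|)\le C\Lambda^3q.$$
Furthermore,
$$\int m_1\le Cb^*,\qquad\int_0^L\omega m_1\,d\omega\le C\Lambda b^{*2},\qquad m_1\le\frac{Cb^{*2}}{\omega^2},\qquad|m_1'|\le\frac{2m_1}{|\omega|}.$$
Splitting at $|\omega|=L/2$, we find that $(u-1)m_1$ has $L_1$-norm $O(b^*/\Lambda)$ and total variation $O(\Lambda^{-2})$. Its inverse transform is therefore $O(q/\Lambda)$. Altogether,
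$$\mathcal E=\epsilon\Lambda^4\{\check m_1+O(q/\Lambda)\}.$$
This is non-negative for $|x|\le\Lambda^{-2}$. Elsewhere it is $O(\epsilon\Lambda^6)=O(L^{-3})$. □

**Theorem 3.1.** *For all large $L$ there is a kernel $K$ of order at most $L/\pi+3\Lambda^2/\pi^2+C\Lambda\log\Lambda$ with $v(K)^{-1/2}=L/\pi+O(1)$.*

**Proof.** Lemmas 3.2 and 3.3 give a real exponential polynomial $f_1$ of the stated order, with all $\operatorname{Re}\lambda_j\ge0$, such that
$$|f_1(t)-k(t-1)-\mathcal E(t-2)|\le CD(t).$$
The function $D$ has order $O(\Lambda)$. For a large constant $C'$, all exponents of $f_2=e^{1-t}(f_1+C'D)$ have real part at least $1/2$, and
$$f_2(t)=e^{1-t}k(t-1)+f_3(t),\qquad f_3\ge0,\qquad\int_0^\infty(1+t^2)f_3(t)\,dt\le CL^{-3}.$$
The density $k$ is even, has variance $\pi^2/L^2$, and satisfies $k(x)\le CL^{-3}x^{-4}$. Symmetrizing over $|t-1|\le1$, we obtain
$$\int f_2=1+O(L^{-2}),\qquad\int(t-1)f_2=O(L^{-2}),\qquad\int(t-1)^2f_2=\frac{\pi^2}{L^2}+O(L^{-3}).$$
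Normalizing $f_2$ completes the proof. □

## 4. The lower bound

Let $Z$ have mean one, variance $\sigma^2$, and a density of order exactly $N$. In this section we put
$$V=Z-1,\qquad L=\pi/\sigma,\qquad\phi(\omega)=\mathbf Ee^{i\omega V},\qquad\psi(\omega)=e^{i\omega}\phi(\omega),\qquad\theta=\operatorname{Im}(\phi'/\phi).$$
The function $\psi$ is rational. It has $N$ poles, all in the lower half-plane, and fewer than $N$ zeros. Each zero or pole contributes at most $\pi$ to the variation of $\arg\psi$ on $\mathbb R$. Since $\theta$ is even,
$$\int_0^\infty|1+\theta|\,d\omega\le\pi N.\tag{4.1}$$
Note also that $|\phi'|\le\sigma$ and $|\phi''|\le\sigma^2$. We work along an arbitrary sequence of kernels for which
$$L\to\infty,\qquad\pi N\le L+2\Lambda^2.\tag{4.2}$$
All estimates hold from some point of the sequence on.

### 4.1. The limiting shape

**Lemma 4.1.** *Under (4.2), $\phi(Lu)\to\beta(u)$ locally uniformly, and the variables $L^2V^2$ are uniformly integrable.*

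**Proof.** Let $Y$ be a subsequential limit in law of $LV$, with characteristic function $\varphi$. Then $\mathbf EY^2\le\pi^2$. Put $\Omega=\{u>0:\varphi(u)\ne0\}$. On compact subsets of $\Omega$ we have $\theta(Lu)\to0$ uniformly, so (4.1) gives $|\Omega|\le1$. The inequality $\cos x\ge\pi/4-x^2/\pi$ shows that $(0,\frac12)\subset\Omega$.

At a non-isolated zero of $\varphi$, both $\varphi'$ and $\varphi''$ vanish. Suppose that all positive multiples of some $\ell\in(\frac12,1)$ were such zeros. Lemma 2.1, applied to $\varphi(u)\beta(u/J)$, would give $\pi^2/\ell^2\le\mathbf EY^2+\pi^2/J^2$, which fails for large $J$. Hence almost every $\ell\in(\frac12,1)$ has a multiple in $\Omega$. By (2.2),
$$\tfrac12\le|\Omega\cap(\tfrac12,1)|+\tfrac56|\Omega\cap(1,\infty)|\le\tfrac12-\tfrac16|\Omega\cap(1,\infty)|.$$
Thus $\varphi$ vanishes outside $[-1,1]$. Bohman's inequality gives $\varphi=\beta$ and $\mathbf EY^2=\pi^2=\mathbf E(LV)^2$. Both assertions follow. □

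### 4.2. The phase of the characteristic function

Define
$$\delta=\frac1{\Lambda\log\Lambda},\qquad G=\mathbf E[V^2;|V|>\delta],\qquad\eta=\frac G{\delta^2}+L^{-3},\qquad g(z)=\mathbf E[e^{izV};|V|\le\delta].$$
Lemma 4.1 gives $G=o(L^{-2})$. On the real line, $|\phi-g|\le\eta$ and $|\phi'-g'|\le\delta\eta$. The set
$$S=\{\omega\in\mathbb R:|\phi(\omega)|>4\eta\}$$
is a finite union of bounded intervals. Call a real point *quiet* if $|g|\le10\eta$ and $|g'|\le20\delta\eta$ there, and *loud* otherwise. Put $n=\lceil3\Lambda\rceil$ and $r=en/\delta$.

**Lemma 4.2.** *(i) For $b>0$, the loud points of $(b,\infty)$ are covered by at most $1+6\delta|S\cap(b,\infty)|$ intervals of length $r$.*

*(ii) If $I$ is an interval of length at most $r$, then $\int_{S\cap I}|\theta|\le C\Lambda$.*

**Proof.** (i) Let $x_0$ be loud. Put $W(x)=(\sin y/y)^n$ with $y=\delta(x-x_0)/n$. Then $gW$ has exponential type at most $2\delta$, and $|gW|\le e^{-n}\le\eta$ for $|x-x_0|\ge r$.

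Let $M=\sup_{\mathbb R}|gW|$. Bernstein's inequality gives $|(gW)'|\le2\delta M$. Since $W(x_0)=1$ and $W'(x_0)=0$, loudness forces $M>10\eta$. Around a maximum point there is an interval of length $1/(2\delta)$ on which $|gW|>5\eta$. This interval lies in $S$, within distance $r$ of $x_0$.

Now partition $(b,\infty)$ into intervals of length $r$. Apart from the first, each one containing a loud point has, together with its two neighbours, at least $1/(2\delta)$ of the measure of $S$. This proves (i).

(ii) Since $|g^{(j)}|\le\delta^j$ on $\mathbb R$, some Taylor polynomial $p$ of $g$ of degree $O(\Lambda)$ satisfies $|g-p|\le\eta$ and $|g'-p'|\le\delta\eta$ on $I$. On $S\cap I$ we then have $|p|>2\eta$ and
$$\Big|\frac{\phi'}\phi-\frac{p'}p\Big|\le\frac\delta2+\frac{3\eta|p'|}{|p|^2}\le\frac\delta2+2\Big|\operatorname{Im}\frac{p'}p\Big|+3\Big|\Big(\frac\eta{|p|}\Big)'\Big|.$$
The integral of $|\operatorname{Im}(p'/p)|$ is at most $\pi\deg p$. The function $|p|$ has $O(\Lambda)$ intervals of monotonicity, and on each of them the last term contributes at most $3/2$. Finally, $\delta r=O(\Lambda)$. □

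At quiet points of $S$ we have $|\theta|\le6\delta$. Lemma 4.2 therefore yields
$$\int_{S\cap(b,\infty)}|\theta|\le C\Lambda+C\delta\Lambda\,|S\cap(b,\infty)|,\qquad\text{where }\delta\Lambda\to0.\tag{4.3}$$

The next lemma is the main step. Put
$$A=|S\cap(L,\infty)|,\qquad a(\omega)=\log^+\frac{|\phi(\omega)|}{4\eta}.$$

**Lemma 4.3.** *Under (4.2):*

*(i) $\int_S(1+\theta)\ge2L-C\Lambda\log\Lambda$;*

*(ii) $A\le C\Lambda^2$, and $|\int_{S\cap I}\theta|\le C\Lambda^2$ for every interval $I\subset(0,\infty)$;*

*(iii) for $y\ge\Lambda^3$, we have $a\ge3\log y-8\log\Lambda$ on $(0,L)$ outside a set of measure $Cy/\Lambda$.*

**Proof.** By Lemma 4.1, $|\phi|\ge c$ on $[0,0.9L]$ and $\int_0^L|1+\theta|\ge L-o(L)$. Hence (4.1)–(4.3) give $A=o(L)$. Put
$$T=L^3G,\qquad\rho=L\eta^{1/3}=(T\delta^{-2}+1)^{1/3},\qquad\varepsilon=\frac{A+\rho}L,\qquad J=\varepsilon^{-2/3}.$$
Then $\varepsilon\to0$ and $\eta\le\varepsilon^3$.

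*Step 1: a convex function.* For $0.9L\le\ell\le1.1L$ define
$$\Psi(\ell)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}R(j\ell),\qquad R(\omega)=\beta\Big(\frac\omega{JL}\Big)\operatorname{Re}g(\omega).$$
Only the terms with $j\le2J$ can be non-zero.

On a component of $S$ of length $s$, linear interpolation between the endpoints gives $|\phi|\le4\eta+\sigma^2s^2/8$. Since $A=o(L)$, the components containing points $j\ell$ with $j\ge2$ are distinct and lie in $(L,\infty)$. Consequently,
$$\sum_{j\ge2}|R(j\ell)|\le10J\eta+\sigma^2A^2/8\le C\varepsilon^2.\tag{4.4}$$
Also $R(0)\ge1-\eta$ and $-R''(0)\le\sigma^2-G+\sigma^2/J^2$. Lemma 2.1 now gives, with an absolute constant $C_0$,
$$2\Big(\Psi''+\frac{\pi^2}{\ell^2}\Psi\Big)\ge\frac{\pi^2}{\ell^2}-\frac{\pi^2}{L_1^2},\qquad\frac{\pi^2}{L_1^2}:=\sigma^2-G+C_0\sigma^2\varepsilon^{4/3}.$$
Here $L_1/L\to1$ and
$$T/20-o(A+\rho)\le L_1-L\le T.\tag{4.5}$$

The equation $y''+\pi^2y/\ell^2=0$ has the solution
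$$y_0(\ell)=(\ell/L)^{1/2}\cos\{(\pi^2-\tfrac14)^{1/2}\log(\ell/L)\},$$
which lies in $[\frac12,2]$ on our range. In the variable $x=\int y_0^{-2}d\ell$,
$$\frac{d^2}{dx^2}\frac\Psi{y_0}=y_0^3\Big(\Psi''+\frac{\pi^2}{\ell^2}\Psi\Big)\ge\frac{c(L_1-\ell)}{L^3},\qquad\ell\in I_0:=[0.9L,L_1].$$
So $\{|\Psi/y_0|\le2t\}\cap I_0$ consists of at most two intervals. On an interval of length $s$ in $I_0$, the oscillation of $\Psi/y_0$ is at least $cs^3/L^3$. Thus, for every $t>0$,
$$\{\ell\in I_0:|\Psi(\ell)|\le t\}\text{ is covered by two intervals of length }CLt^{1/3}.\tag{4.6}$$

*Step 2: the modulus.* Put $A_1=|S\cap(L_1,\infty)|$, so that $A\le A_1+T$ by (4.5). By (2.2), all $\ell\in I_0$ outside a set of measure $\frac56A_1$ satisfy $j\ell\notin S$ for every $j\ge2$. For such $\ell$ we have $|\Psi-R|\le4\eta$, and hence $|\phi|\ge|\Psi|-5\eta$. It follows from (4.6) that
$$|\{\omega\in(0,L_1):|\phi(\omega)|\le t\}|\le\tfrac56A_1+CLt^{1/3},\qquad t\ge4\eta.\tag{4.7}$$

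*Step 3: the argument.* Let $\ell\in I_0$ satisfy $|\operatorname{Re}\phi(\ell)|\le4\eta$. By (4.4), $|\Psi(\ell)|\le C\varepsilon^2$. By (4.6), $\ell$ lies in one of two fixed intervals $I_1,I_2$ of length $CL/J$. Moreover, either $|\Psi(\ell)|\le12\eta$, or $j\ell$ is loud for some $2\le j\le2J$.

Cover the loud points of $(L_1,\infty)$ as in Lemma 4.2(i). If $\ell,\ell'\in I_i$ and $j\ell,j'\ell'$ lie in the same covering interval, then
$$|j-j'|\,\ell\le r+2J|\ell-\ell'|\le CL.$$
So only boundedly many $j$ are relevant to each covering interval. Together with (4.6), this shows that $\{\ell\in I_0:|\operatorname{Re}\phi|\le4\eta\}$ is covered by $M\le C(1+\delta A_1+\rho/r)$ intervals of length at most $r$.

Apply Lemma 4.2(ii) to these intervals. The rest of $I_0$ consists of at most $M+1$ intervals contained in $S$ on which $\operatorname{Re}\phi\ne0$. On each of them, $\arg\phi$ changes by at most $\pi$. On $(0,0.9L)$ we have $|\theta|\le C/L$, and on $(L_1,\infty)$ we use (4.3). Hence, uniformly over intervals $I\subset(0,\infty)$,
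$$\Big|\int_{S\cap I}\theta\Big|\le C\Lambda+o(A_1+\rho).\tag{4.8}$$

*Step 4: conclusion.* Combine (4.5), (4.7) with $t=4\eta$, and (4.8). By Young's inequality, $C\rho\le T/100+C'/\delta$. We obtain
$$\int_{S\cap(0,\infty)}(1+\theta)\ge L_1+\frac{A_1}6-o(A_1)-C\rho-C\Lambda\ge L+\frac{A_1+T}{30}-\frac C\delta .$$
This proves (i).

The left side is at most $\pi N\le L+2\Lambda^2$, so $A_1+T\le C\Lambda^2$. Therefore $4\eta\le\Lambda^5L^{-3}$, $\rho\le\Lambda^2$, $A\le C\Lambda^2$ and $|L_1-L|\le C\Lambda^2$. Now (ii) follows from (4.8), and (iii) follows from (4.7) with $t=\{y/(\Lambda L)\}^3$. □

### 4.3. Counting the poles

Let $\bar p_1,\dots,\bar p_N$ be the poles of $\psi$, repeated according to multiplicity. Put
$$B(z)=\prod_{j=1}^N\frac{z-p_j}{z-\bar p_j},\qquad U=-\log|B|,\qquad\kappa_p(x)=\frac{|\operatorname{Im}p|}{|x-p|^2},\qquad\tau=2\sum_j\kappa_{p_j}.$$
The function $\tau$ is even and $\int_{\mathbb R}\tau=2\pi N$. We bound its integrals over $S$ and $S^c$ separately.

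**Lemma 4.4.** *Under (4.2), $\int_S\tau\ge2L+3\Lambda^2/\pi-C\Lambda\log\Lambda$.*

**Proof.** Let
$$\mathcal Du(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(x)-u(y)}{(x-y)^2}dy.$$
This is minus the upward derivative of the harmonic extension of $u$. Hence $\mathcal D\log|\cdot-p|=-\kappa_p$ away from $p$.

Take $u=\log\{|\psi|/(4\eta)\}$, and let $z_i$ be the zeros of $\psi$. On $S$,
$$\mathcal Du=\sum_j\kappa_{p_j}-\sum_i\kappa_{z_i},\qquad1+\theta\le\sum_j\kappa_{p_j}+\sum_i\kappa_{z_i}.$$
Therefore
$$\tau\ge1+\theta+\mathcal Du\quad\text{on }S.\tag{4.9}$$

Integrate over $S$. Since $u$ is smooth near $\bar S$, the contribution of $S\times S$ vanishes by antisymmetry. For $x\in S$ and $y\notin S$ we have $u(x)-u(y)\ge a(x)$. For $x=L-s$, the integral of $(x-y)^{-2}$ over $y\in(L,\infty)\setminus S$ is at least $1/(s+A)$. By symmetry,
$$\int_S\mathcal Du\ge\frac2\pi\int_{\Lambda^3}^L\frac{a(L-s)}{s+A}\,ds.$$
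By Lemma 4.3(ii),(iii), a dyadic interval $[y,2y]$ contributes at least $(3\log y-8\log\Lambda)(\log2-C/\Lambda)$ to the last integral. The sum of these contributions is at least $\frac32\Lambda^2-C\Lambda\log\Lambda$. Lemma 4.3(i) completes the proof. □

**Lemma 4.5.** *Under (4.2), $\int_{S^c}\tau\ge3\Lambda^2/\pi-C\Lambda\log\Lambda$.*

**Proof.** Write $f^*(z)=\overline{f(\bar z)}$, and let $P_y$ be the Poisson kernel. The function $B\psi^*$ is analytic and bounded by one in the upper half-plane. Thus $e^{i\delta z}(e^{iz}B\psi^*-Bg^*)$ is bounded and analytic there. Its modulus is at most $\eta$ on $\mathbb R$, and hence in the whole half-plane. At height $Y=3\Lambda$ we have $e^{-Y}\le\eta$, so
$$|B(x+iY)g^*(x+iY)|\le(1+e^{\delta Y})\eta.$$

Apply the Poisson inequality for the logarithm of the modulus to $g^*(z)e^{-i\delta(z-iY)}$, which is bounded below this line. Since $U$ is non-negative and superharmonic in the upper half-plane, and $\delta Y\to0$, we get
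$$\log|g(x)|\le\log(3\eta)+\{P_Y*U(\cdot+iY)\}(x)\le\log(3\eta)+U(x+2iY).$$
Hence
$$U(x+6i\Lambda)\ge a(x),\qquad x\in\mathbb R.\tag{4.10}$$
Superharmonicity and Lemma 4.3(iii) now give, for $\Lambda^3\le y\le L/\Lambda$,
$$U(L+iy)\ge(P_{y-6\Lambda}*a)(L)\ge\tfrac32\log y-C\log\Lambda.\tag{4.11}$$

Put $H=(L,\infty)\setminus S$. For $\operatorname{Im}p>0$ consider
$$U_1(p)=\int_{\Lambda^3}^{L/\Lambda}\log\Big|\frac{L+iy-\bar p}{L+iy-p}\Big|\frac{dy}y,\qquad U_2(p)=\int_H\kappa_p(x)\,dx.$$
On the segment $\{L+iy:\Lambda^3\le y\le L/\Lambda\}$ we have
$$U_1\le\int_0^\infty\log\Big|\frac{y+1}{y-1}\Big|\frac{dy}y=\frac{\pi^2}2,\qquad U_2\ge\frac\pi2-\frac A{\Lambda^3}.$$
The function $U_1$ is continuous, is harmonic off the segment, and vanishes on $\mathbb R$ and at infinity. The function $U_2$ is positive and harmonic. By the maximum principle, $U_1\le(\pi+C/\Lambda)U_2$ throughout the half-plane. Summing over $p=p_j$ and using the evenness of $\tau$, we obtain
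$$\int_{S^c}\tau\ge2\int_H\tau\ge\Big(\frac4\pi-\frac C\Lambda\Big)\int_{\Lambda^3}^{L/\Lambda}U(L+iy)\frac{dy}y.\tag{4.12}$$
It remains to insert (4.11). □

**Theorem 4.1.** *As $N\to\infty$,*
$$v_N^{-1/2}=N-\frac3{\pi^2}\log^2N+O(\log N\log\log N).$$

**Proof.** Along any sequence satisfying (4.2), Lemmas 4.4 and 4.5 eventually give
$$N\ge\frac L\pi+\frac3{\pi^2}\Lambda^2-C\Lambda\log\Lambda.\tag{4.13}$$
A sequence of kernels violating (4.13) with $L\to\infty$ would satisfy (4.2). So (4.13) holds for every kernel whose $L$ exceeds an absolute constant, and it remains true if $N$ is only an upper bound for the order.

Recall that $v(K)^{-1/2}=L/\pi$. If $N$ is large and $L/\pi\ge N/2$, then (4.13) gives $\Lambda=\log N+O(1)$ and the required upper bound on $L/\pi$. For smaller $L$ that bound is trivial.

For the reverse inequality, apply Theorem 3.1 with
$$L/\pi=N-3\pi^{-2}\log^2N-C_1\log N\log\log N$$
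and a sufficiently large constant $C_1$. □

**Remark 4.1.** The factor $3$ in (1.1) is the order of the zero of $\beta$ at $u=1$. It enters the lower bound through (4.6) and the construction through the weight $w$.

## 5. Comparison with commonly damped kernels

A kernel has *common damping* if all its exponents have the same real part. Their imaginary parts and multiplicities are arbitrary. This class contains the gamma kernels and all harmonic kernels.

**Theorem 5.1.** *For all sufficiently large $N$, every $K\in\mathcal K_N$ with common damping satisfies*
$$v(K)^{-1/2}\le N-\frac9{2\pi^2}\log^2N+C\log N\log\log N.$$
*In particular, for all sufficiently large $N$ the infimum of $v(K)$ over these kernels is strictly greater than $v_N$.*

**Proof.** Since $9/(2\pi)<2$, we may again work under (4.2). Let $\gamma$ be the common value of $\operatorname{Im}p_j$. Then
$$U(x+iy)=\sum_j\int_{|y-\gamma|}^{y+\gamma}\frac{t\,dt}{(x-\operatorname{Re}p_j)^2+t^2},\tag{5.1}$$
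so $\int U(x+iy)\,dx\le2\pi N\gamma$. Integrating (4.10) and using Lemma 4.3(iii) with $y=L$, we get
$$\gamma\ge3\Lambda-C\log\Lambda.$$
In the other direction, each pole contributes at least $4\arctan(2\gamma/|S|)$ to $\int_{S^c}\tau$. This integral is $O(\Lambda^2)$ by Lemma 4.4 and (4.2). Since $|S|\le3L$ and $N\ge L/4$, it follows that $\gamma\le C\Lambda^2$.

Next, integrate (4.9) over $S\cap I$, where $I=(L-s,L)$ and $0<s\le L$. By Lemma 4.3(ii),(iii),
$$\int_{S\cap I}(1+\theta)\ge s-C\Lambda^2.$$
In $\int_{S\cap I}\mathcal Du$, the pairs with $y\in S\cap I$ cancel, and those with $y\notin S$ contribute non-negatively. For $y\in S\setminus I$ we use
$$|u(x)-u(y)|=|a(x)-a(y)|\le\min(3\Lambda,L^3|x-y|).$$
These pairs contribute, in absolute value, at most
$$C\int_0^\infty\min(t,L)\min(3\Lambda,L^3t)\frac{dt}{t^2}\le C\Lambda^2.$$
Thus $\int_{L-s}^L\tau\ge s-C\Lambda^2$ for all $0<s\le L$. Since $P_t$ decreases on $\mathbb R_+$, this implies
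$$(P_t*\tau)(L)\ge\tfrac12-C/\Lambda,\qquad\Lambda^3/2\le t\le L/\Lambda.$$

For $\Lambda^3\le y\le L/\Lambda$, formula (5.1) and the semigroup property of $P_t$ now give
$$U(L+iy)=\frac12\int_{y-2\gamma}^y(P_t*\tau)(L)\,dt\ge\frac32\Lambda-C\log\Lambda.$$
Inserting this in (4.12), we obtain $\int_{S^c}\tau\ge6\Lambda^2/\pi-C\Lambda\log\Lambda$. Together with Lemma 4.4, this yields
$$N\ge\frac L\pi+\frac9{2\pi^2}\Lambda^2-C\Lambda\log\Lambda.$$
The first assertion follows as in the proof of Theorem 4.1. The second follows by comparison with that theorem. □

**Remark 5.1.** The results are asymptotic. Lemma 4.1 uses compactness, so the proof does not identify the first order at which common damping ceases to be optimal. No claim is made about the performance or numerical stability of the kernels of Section 3 at moderate orders.
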